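# On the Capacity of Layered Neural Networks for Insensitive Interpolation: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feedforward net with one output is required to interpolate arbitrary real values at inputs in general position in $\mathbf R^d$, with an arbitrarily small Jacobian matrix at each of these inputs. The size of the weights is unrestricted.

For a class of sigmoids that includes tanh, arctan, and erf, and for every architecture with at least four neurons per hidden layer, the number of points that can be so interpolated is within absolute constant factors of
$$p+m\min(m,\sqrt d).$$
Here $m$ is the width of the first hidden layer and $p$ is the number of weights and biases in all later layers. The upper bound holds for almost every data set.

For the same sigmoids and one hidden layer, the least width that permits an exactly zero Jacobian matrix at $k$ points is $2\sqrt k+O(1)$ when $k\le d+1$. It is $(2+o(1))k/\sqrt d$ when the sigmoid saturates and both $d$ and $k/d$ tend to infinity.

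## 1. INTRODUCTION

Martin (Reference 1) showed that, under a mild rank condition, the last layer of weights of a net suffices to interpolate one point more than there are neurons in the last hidden layer. The earlier layers are then free, and he proposed two uses for them. One is to interpolate more points. The other is to reduce the sensitivity of the net, which he measured by the norm of the Jacobian matrix at the points of interpolation. The two aims compete for the same weights. This paper determines how many points can still be interpolated when the sensitivity must be arbitrarily small.

Consider $k$ points with generic inputs in $\mathbf R^d$ and real outputs, and a net with one hidden layer. If sensitivity is ignored, order $k/d$ neurons are necessary and sufficient (Reference 2). A staircase of $k-1$ steep sigmoids makes the sensitivity as small as desired. A count of equations suggests that the staircase is nearly optimal, since $k(d+1)$ conditions are imposed and each neuron has $d+2$ parameters. We show that for $k>d$ the correct order is $k/\sqrt d$.

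Section 2 gives the precise statements. They concern nets with one output and inputs in general position, and the sigmoid must satisfy a shape condition and a tameness condition. For any depth, provided that each hidden layer has at least four neurons, the capacity has the order $p+m\min(m,\sqrt d)$ given in the abstract. Thus insensitivity costs the later layers only a constant factor, while the $d+1$ parameters of a first-layer neuron are worth at most order $\sqrt d$ points.

In Section 3 it is shown that about $2\sqrt r$ neurons can produce $r$ prescribed critical values. Section 4 uses this to construct insensitive nets.

Section 5 proves the upper bound. The reason for the square root is roughly as follows. Each input lies on a set of almost critical points of the net, of some codimension $t$. Making these sets pass through the inputs uses $kt$ parameters, so $kt\lesssim md$. On the other hand, the outputs are determined, to first order, by the restriction of the net to one generic subspace of dimension about $t$, so $k\lesssim mt$. Multiplying the two inequalities gives $k\lesssim m\sqrt d$.

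Earlier work and an application to training with a Jacobian penalty are discussed in Section 6.

## 2. NOTATION, PROBLEM STATEMENT, AND MAIN RESULTS

The architecture is $\bar m=(m_0,\dots,m_L)$, with $L\ge2$ and $m_L=1$. We write $d=m_0$ and $m=m_1$. With $S$ applied to each component, let $T_l(z)=S(W_lz+\beta_l)$. The transfer function is
$$F(x)=W_L\,(T_{L-1}\circ\cdots\circ T_1)(x)+\beta_L ,$$
and $F'(x)$ is its Jacobian matrix. Put
$$p_l=m_l(m_{l-1}+1),\qquad p=\sum_{l=2}^Lp_l,\qquad \Gamma(\bar m)=p+m\min(m,\sqrt d).$$
Norms are Euclidean, and proofs are closed by ////.

Two conditions on the activation function will be used.

**(A)** $S$ is odd and of class $C^2$, and $S(t)\to1$ as $t\to\infty$. For some $t_*\in(0,\infty]$, we have $S''<0$ on $(0,t_*)$ and $S=1$ on $[t_*,\infty)$. We say that $S$ ***saturates*** if $t_*<\infty$.

**(B)** $S$ is of class $C^1$ and is definable in an o-minimal expansion of the real field (Reference 3).

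The constructions use only (A), and the upper bounds use only (B). Both conditions hold for $\tanh$, $(2/\pi)\arctan$, and erf; for definability see Reference 4. Logistic nets have the same transfer functions as tanh nets. A saturating example is $(15t-10t^3+3t^5)/8$ on $[-1,1]$, extended by $\pm1$.

Under (A), the derivative $S'$ is even, and it is positive and strictly decreasing on $[0,t_*)$. Since $0\le tS'(t)/2\le S(t)-S(t/2)$ for $t>0$,
$$tS'(t)\to0\qquad(|t|\to\infty).\tag{2.1}$$

Let $\Omega=\{(x_i,y_i):1\le i\le k\}\subset\mathbf R^d\times\mathbf R$. We also regard $\Omega$ as a point of $\mathbf R^{k(d+1)}$, with Lebesgue measure. The inputs are in ***general position*** if any $d+1$ or fewer of them are affinely independent.

**Definition 2.1.**

(a) $\Omega$ is ***flatly realizable*** if some weights give $F(x_i)=y_i$ and $F'(x_i)=0$ for all $i$.

(b) $\Omega$ is ***insensitively realizable*** if, for every $\varepsilon>0$, some weights give $F(x_i)=y_i$ and $\|F'(x_i)\|\le\varepsilon$ for all $i$.

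(c) $\Omega$ is ***nearly realizable*** if, for every $\varepsilon>0$, some weights give $|F(x_i)-y_i|\le\varepsilon$ and $\|F'(x_i)\|\le\varepsilon$ for all $i$.

Each of these properties implies the next.

**The Insensitive Interpolation Problem.** Determine $SC(\bar m)$, the largest $k$ such that every $\Omega$ with $k$ inputs in general position is insensitively realizable.

**Remark 2.1.** One obtains the same number $SC(\bar m)$ by asking only for $\|F'(x_i)\|\le1$, or for any other fixed positive bound. Indeed, one may interpolate the outputs $y_i/\varepsilon$ and then multiply the last layer by $\varepsilon$.

**Theorem 2.1.** Assume (A) and (B).

(a) If $k>2\Gamma(\bar m)$, then almost no $\Omega$ with $k$ points is nearly realizable.

(b) If $L=2$, or if every hidden layer has at least four neurons, then
$$\Gamma(\bar m)/4000\le SC(\bar m)\le2\Gamma(\bar m).$$

For one hidden layer the bounds are much closer. Let $N(k,d)$ be the least $m$ such that the architecture $(d,m,1)$ realizes insensitively every $\Omega$ with $k$ inputs in general position. Define $N_0(k,d)$ in the same way for flat realization.

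**Theorem 2.2.** Assume (A) and (B).

(a) If $2\le k\le d+1$, then $2\sqrt k-5\le N_0(k,d)\le2\sqrt k+24$.

(b) If $k>d$, then
$$\frac{k-1}{1+\sqrt{2d+2}}\le N(k,d)\le\lceil k/d\rceil\,(2\sqrt d+26).$$

(c) If $S$ saturates, then $N_0(k,d)=(2+o(1))\,k/\sqrt d$ as $d\to\infty$ and $k/d\to\infty$.

In each part, the lower bound on the width applies to almost every individual $\Omega$.

The proofs are completed in Section 5. The following standard device lets the constructions use approximate values and linear neurons.

**Lemma 2.1.** Assume (A) and fix the inputs. Suppose that for each $\varepsilon>0$ there are weights, depending continuously on $y\in[-1,1]^k$, such that $|F(x_i)-y_i|\le\varepsilon$ and $\|F'(x_i)\|\le\varepsilon$ for all $i$. In this hypothesis, a fixed set of hidden neurons may have the identity as activation function. Then every $\Omega$ with these inputs is insensitively realizable, with activation $S$ at all hidden neurons.

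**Proof.** As $\delta\to0$, the function $S(\delta t)/(\delta S'(0))$ tends to $t$ in $C^1$ on compact sets. It is implemented by rescaling the incoming and outgoing weights of one neuron. The given family of weights is compact, so the linear neurons can be replaced at the cost of doubling $\varepsilon$.

Let $F_y$ be the resulting transfer function, with $\varepsilon<1/4$, and let $y^*\in[-\frac12,\frac12]^k$. The map $y\mapsto y^*+y-(F_y(x_i))_{i}$ sends $[-1,1]^k$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, $F_y(x_i)=y_i^*$ for all $i$. All other outputs are obtained by scaling the last layer. ////

## 3. MANY CRITICAL VALUES FROM FEW NEURONS

Condition (A) is assumed in this section and the next. For an integer $r\ge1$, let
$$s(r)=6\lceil\sqrt r/3\rceil+18\le2\sqrt r+24 .$$

**Proposition 3.1.** There are a dimension $q$, a vector $e\in\mathbf R^q$, real constants $c_j,b_j$, and vectors $w_j(y),z_i(y)\in\mathbf R^q$ that depend continuously on $y\in[-1,1]^r$, such that
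$$H_y(z)=c_0+\sum_{j=1}^{s(r)}c_j\,S(w_j(y)\cdot z+b_j)$$
satisfies
$$H_y(z_i(y))=y_i,\qquad H_y'(z_i(y))=0\qquad(1\le i\le r),$$
and such that $w_j(y)\cdot e\ne0$ for all $j$ and $y$.

The proof couples together many copies of the following block of six neurons.

**Lemma 3.1.** There is a function $\phi(z)=\sum_{j=1}^6a_jS(u_j\cdot z+b_j)$ on $\mathbf R^3$, with all $a_j$ and $u_j$ nonzero, and a finite set $\mathcal C$ of nondegenerate critical points of $\phi$, on which the seven functions
$$1,\ z_1,\ z_2,\ z_3,\ g_1,\ g_2,\ g_3,\qquad\text{where } g_j(z)=S'(u_j\cdot z+b_j),$$
are linearly independent.

**Proof.** We take $\phi(z)=\phi_1(z_1)+\phi_2(z_2,z_3)$, with three neurons in each term.

*The function $\phi_1$.* Put $s_0=S'(0)$. Choose $0<t_1<t_2$ with $S'(t_1)=3s_0/4$ and $S'(t_2)=s_0/4$. By Equation 2.1 there is $R>t_2$ with $2(R+t_2)S'(R)<s_0t_1$. Let
$$\psi(t)=S'(t-R)+S'(t+R),\qquad\chi(t)=S'(t-R)-S'(t+R).$$
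Then $\psi$ is even and $\chi$ is odd. Also $\psi\le s_0/2$ at $0$ and at $R+t_2$, while $\psi\ge3s_0/4$ on $[R-t_1,R+t_1]$.

By Sard's theorem, $\psi$ has a regular value $\kappa\in(s_0/2,3s_0/4)$. Hence $\psi-\kappa$ has simple zeros $\xi\in(0,R-t_1)$ and $\eta\in(R+t_1,R+t_2)$. At both of them $\chi(t)=\kappa-2S'(t+R)$. Therefore
$$\eta\chi(\xi)-\xi\chi(\eta)\ge\kappa(\eta-\xi)-2(R+t_2)S'(R)>0.\tag{3.1}$$
Define
$$\phi_1(t)=S(t-R)+S(t+R)-\frac{\kappa}{\delta s_0}S(\delta t),$$
so that $\phi_1'(t)=\psi(t)-\kappa S'(\delta t)/s_0$. For small $\delta>0$, the function $\phi_1'$ has simple zeros near $\xi$ and $\eta$, which we again call $\xi$ and $\eta$. We may assume that the left side of Inequality 3.1 remains positive and that $\delta\eta<t_*$.

The set $\mathcal C_1=\{\pm\xi,\pm\eta\}$ consists of nondegenerate critical points of $\phi_1$. The odd functions $t$ and $\chi$ are independent on it, by Inequality 3.1. The even functions $1$ and $\psi$ are independent on it, because $\psi(t)=\kappa S'(\delta t)/s_0$ there and $S'(\delta\xi)\ne S'(\delta\eta)$. Thus $1$, $t$, $S'(t-R)$, and $S'(t+R)$ are independent on $\mathcal C_1$.

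*The function $\phi_2$.* Fix $0<c<t_*$ and define
$$\phi_2(z_2,z_3)=S(z_2)+S(z_3)+S(c-z_2-z_3).$$
The points of
$$\mathcal C_2=\{(c,c),\ (c,-c),\ (-c,c),\ (c/3,c/3)\}$$
are critical. The Hessian determinant is $-S''(c)^2$ at the first three and $3S''(c/3)^2$ at the fourth, so all are nondegenerate. The first three points are affinely independent. The function $S'(z_2)$ is constant on them and takes a different value at the fourth. Thus $1$, $z_2$, $z_3$, and $S'(z_2)$ are independent on $\mathcal C_2$.

Take $\mathcal C=\mathcal C_1\times\mathcal C_2$, and number the neurons so that $g_1=S'(z_1-R)$, $g_2=S'(z_1+R)$, and $g_3=S'(z_2)$. If a function of $z_1$ and a function of $(z_2,z_3)$ sum to zero on $\mathcal C$, then both are constant there. The independence follows. ////

**Proof of Proposition 3.1.** Let $n=\lceil\sqrt r/3\rceil+1$. Then $9n(n-1)\ge r$ and $6(n+2)=s(r)$. Put $q=3(n+2)$, write $z=(z^1,\dots,z^{n+2})$ with $z^\alpha\in\mathbf R^3$, and fix $z_*\in\mathcal C$.

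Introduce $9n(n-1)$ coupling weights $M_{\alpha j\beta l}$, where $\alpha\ne\beta$ lie in $\{1,\dots,n\}$ and $1\le j,l\le3$. Set $M_{\alpha j\beta l}=0$ for all other indices. Define
$$H(z;M)=\sum_{\alpha=1}^n\sum_{j=1}^6a_jS\Big(u_j\cdot z^\alpha+b_j+\sum_{\beta,l}M_{\alpha j\beta l}\,z^\beta_l\Big)-\phi(z^{n+1})-\phi(z^{n+2})-(n-2)\phi(z_*).$$

For $\alpha<\beta\le n$ and $v,w\in\mathcal C$, consider the point with $z^\alpha=z^{n+1}=v$, with $z^\beta=z^{n+2}=w$, and with all other blocks equal to $z_*$. Let $\mathcal Z$ be the set of these points. Each is a nondegenerate critical point of $H(\cdot\,;0)$ with critical value $0$.

By the Implicit Function Theorem, each $z\in\mathcal Z$ continues to a critical point of $H(\cdot\,;M)$ that is a $C^1$ function of $M$ near $0$. The derivative of its critical value at $M=0$ is the linear form
$$\Lambda_z(M)=\sum_{\alpha,j,\beta,l}a_jM_{\alpha j\beta l}\,g_j(z^\alpha)\,z_l^\beta .$$

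We claim that these forms span all linear forms in $M$. Suppose that $\Lambda_z(M)=0$ for every $z\in\mathcal Z$, and fix $\alpha<\beta$. Add the equations for $(v,w)$ and $(z_*,z_*)$, and subtract those for $(v,z_*)$ and $(z_*,w)$. Every term that depends on at most one of $v,w$ cancels. With the notation $\tilde f=f-f(z_*)$, what remains is
$$\sum_{j,l=1}^3a_j\big[M_{\alpha j\beta l}\,\tilde g_j(v)\tilde z_l(w)+M_{\beta j\alpha l}\,\tilde z_l(v)\tilde g_j(w)\big]=0\qquad(v,w\in\mathcal C).$$
By Lemma 3.1 the six functions $\tilde g_j,\tilde z_l$ are independent on $\mathcal C$. Their tensor products are therefore independent on $\mathcal C\times\mathcal C$. Hence $M=0$, which proves the claim.

Choose $9n(n-1)$ points of $\mathcal Z$ whose forms are a basis. By the Inverse Function Theorem, the map from $M$ to the corresponding critical values is a diffeomorphism between neighborhoods of $0$. For a large constant $K$, let $M(y)$ be the inverse image of $(y/K,0,\dots,0)$. Put $H_y=K\,H(\cdot\,;M(y))$, and let the $z_i(y)$ be the first $r$ continued critical points.

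At $M=0$ all the inner weight vectors are nonzero, so some $e$ is orthogonal to none of them. This remains true for all $M(y)$ when $K$ is large. ////

## 4. INSENSITIVE NETS: A LOWER BOUND FOR $SC(\bar m)$

We first store points in the first layer of weights. The inputs are divided into groups that lie on hyperplanes, as in Baum's construction for binary outputs (Reference 5).

**Proposition 4.1.** Let the $k$ inputs of $\Omega$ be in general position.

(a) If $L=2$, $k\le d+1$, and $m\ge s(k)$, then $\Omega$ is flatly realizable.

(b) If $1\le r\le d$ and $m\ge\lceil k/r\rceil(s(r)+2)$, then $\Omega$ is insensitively realizable. If in addition $L=2$ and $S$ saturates, then $\Omega$ is flatly realizable.

**Proof.** By scaling we may assume that $y\in[-1,1]^k$. Unused neurons receive outgoing weight zero.

(a) The inputs are affinely independent, so there is an affine map $P$ with $Px_i=z_i(y)$. Take $F=H_y\circ P$.

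(b) Divide the inputs into $\lceil k/r\rceil$ groups of at most $r$ points, and consider one group. No other input lies in its affine hull. Hence some affine function $\ell$ vanishes on the group and at no other input. Choose $\eta>0$ smaller than $|\ell|$ at all the other inputs.

Apply Proposition 3.1 to the outputs of the group. There is an affine map $P_y$, continuous in $y$, that sends the inputs of the group to the points $z_i(y)$. Let
$$f(x)=H_y\big(P_yx+\lambda\,\ell(x)\,e\big).$$
For every $\lambda$, we have $f(x_i)=y_i$ and $f'(x_i)=0$ on the group.

At any other input, the argument of the $j$th neuron is $\lambda\,\ell(x)\,w_j(y)\cdot e+O(1)$, and its weight vector is $O(\lambda)$. The numbers $w_j(y)\cdot e$ have fixed signs and are bounded away from zero. As $\lambda\to\infty$, therefore, $f$ tends to one of two constants $A_+,A_-$, according to the sign of $\ell(x)$. By Equation 2.1, $f'$ tends to $0$ there. Both limits are uniform in $y$.

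Two more neurons remove the constants. The function
$$f(x)-A_+\frac{1+S(\lambda(\ell(x)-\eta))}2-A_-\frac{1-S(\lambda(\ell(x)+\eta))}2$$
tends to $y_i$ on the group and to $0$ at the other inputs, and its derivative tends to $0$ at all inputs.

Add these functions over all groups. If $L>2$, pass the sum through one linear neuron in each later hidden layer. Lemma 2.1 now applies. If $S$ saturates, all the limits above are attained at a finite $\lambda$, which gives the last assertion. ////

Next we store points in the later layers. The division into runs and the use of disjoint pairs of layers follow Huang and Yun, Sra, and Jadbabaie (References 6 and 7). To obtain insensitivity, each input is placed at the center of a symmetric bump.

**Proposition 4.2.** If $L=2$, or if every hidden layer has at least four neurons, then $SC(\bar m)\ge p/100$.

**Proof.** Choose a linear function $\xi(x)$ that is injective on the inputs, and order the inputs by $\xi$. A *step* is a neuron $S(\mu(\xi-c))$, where $c$ is not the value of $\xi$ at an input. As $\mu\to\infty$, its values at the inputs tend to $\pm1$ and its derivatives there tend to $0$.

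If $L=2$, put a step between each two consecutive inputs, with outgoing weight $(y_{i+1}-y_i)/2$, and choose the output bias accordingly. Lemma 2.1 gives $SC(\bar m)\ge m+1=p$.

Let $L\ge3$. Reserve two linear neurons in every hidden layer, one to carry $\xi$ and one to carry a running sum. For $2\le l\le L-1$, the other neurons of layers $l-1$ and $l$ will serve
$$B=m_{l-1}-3\ \text{ consecutive runs of }\ J=\lfloor m_l/2\rfloor-1\ \text{ inputs each.}$$
Let $\xi_{bj}$ and $y_{bj}\in[-1,1]$ belong to the $j$th input of run $b$.

In layer $l-1$, place $B+1$ steps at the ends of the runs. Half the difference of two consecutive steps is a function $\chi_b$. At the inputs, $\chi_b$ tends to the indicator of run $b$, and $\chi_b'$ tends to $0$. For $1\le j\le J$ put
$$c_j=\sum_b\xi_{bj}\chi_b,\qquad h_j=\sum_bS^{-1}(y_{bj}/2)\chi_b .$$
Use two neurons of layer $l$ to form
$$S\big(\lambda(\xi-c_j)+h_j\big)-S\big(\lambda(\xi-c_j)-h_j\big),\tag{4.1}$$
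and add this to the running sum in the next layer.

Let $\mu\to\infty$ with $\lambda$ fixed. There are three kinds of inputs.

- Outside the runs, Expression 4.1 and its derivative tend to $0$, because $h_j$ and $h_j'$ do.
- At the $j$th input of run $b$, the value tends to $y_{bj}$. The derivative tends to $0$, because $S'$ is even.
- At the other inputs of run $b$, the limit of $\xi-c_j$ is nonzero. By Equation 2.1, the limiting value and derivative tend to $0$ as $\lambda\to\infty$.

All these limits are uniform in $y$, so Lemma 2.1 applies. Disjoint pairs of layers serve disjoint intervals of inputs.

For widths of at least four, $B\ge(m_{l-1}+1)/5$ and $J\ge m_l/5$. Hence $BJ\ge p_l/25$. Since $p_L\le p_{L-1}$, we have $\sum_{l=2}^{L-1}p_l\ge p/2$. Using either all even $l$ or all odd $l$, we serve at least $p/100$ inputs. ////

**Corollary 4.1.** Under the hypothesis of Proposition 4.2, $SC(\bar m)\ge\Gamma(\bar m)/4000$.

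**Proof.** Let $\Gamma_1=m\min(m,\sqrt d)$. If $m\ge28$, put $\rho=\lfloor\min(m/28,\sqrt d)\rfloor$ and $r=\rho^2$. Then $s(r)+2\le28\rho\le m$, and Proposition 4.1(b) gives
$$SC(\bar m)\ge\rho^2\lfloor m/(28\rho)\rfloor\ge m\rho/56\ge\Gamma_1/3136 .$$
If $m<28$, then $\Gamma_1\le28p$, and the same bound follows from Proposition 4.2. In both cases $p+\Gamma_1\le(100+3136)\,SC(\bar m)$. ////

## 5. THE FIRST LAYER OF WEIGHTS: AN UPPER BOUND FOR $SC(\bar m)$

Let $D=d+1$ and $\hat x=(x,1)\in\mathbf R^D$. The transfer function has the form
$$F(x)=G(W\hat x,\varphi),\qquad W\in\mathbf R^{m\times D},\quad\varphi\in\mathbf R^p,\tag{5.1}$$
where $W=[W_1\ \beta_1]$ and $\varphi$ lists all the other parameters. Under (B), $G$ is definable and of class $C^1$. No other property of the net will be used.

**Proposition 5.1.** Let $G$ be any definable $C^1$ function on $\mathbf R^m\times\mathbf R^p$, and let $F$ be given by Equation 5.1. Put $D_*=\min(k,d+1)$.

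(a) If the nearly realizable $\Omega$ with $k$ points have positive measure, then $k\le p+m\sqrt{2D_*}$.

(b) If the flatly realizable $\Omega$ with $k$ points have positive measure, then
$$k\le p+\frac{mD_*}{2\sqrt{D_*}-1}.$$

We use the following facts about o-minimal expansions of the real field (Reference 3, Chapters 3, 6, and 7). A definable family of nonempty sets has a definable choice function. Given finitely many definable sets and functions and an integer $\nu$, there is a finite decomposition into $C^\nu$ cells that is compatible with the sets and on whose cells the functions are $C^\nu$. In particular, a definable set of positive measure contains an open box.

To *shrink* a set $O\times(0,\varepsilon_0)$, where $O$ is an open box, is to replace it by a nonempty subset of the same form. If this set is divided into finitely many definable pieces, it can be shrunk into one piece. Indeed, over an open cell in $O$, the lowest cell of a compatible decomposition is a band with a positive continuous upper boundary.

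The proof of the proposition rests on three lemmas. The first is standard.

**Lemma 5.1.** Let $f(\omega,\varepsilon)$ be a bounded definable map on $O\times(0,\varepsilon_0)$. After shrinking, the maps $f(\cdot,\varepsilon)$ are $C^1$, and as $\varepsilon\to0$ they converge uniformly, together with their first derivatives, to a $C^1$ map.

**Proof.** Shrink so that $f$ is $C^2$. Let $u$ be a component of $f$, or a first partial derivative of a component with respect to $\omega$. Shrink so that $\partial u/\partial\varepsilon$ does not change sign. Then $u(\cdot,\varepsilon)$ converges monotonically to a definable limit with values in $[-\infty,\infty]$.

Shrink so that this limit is either finite and continuous, or identically $+\infty$, or identically $-\infty$. By Dini's theorem the convergence is uniform on a smaller box. An infinite limit is impossible for a component, because $f$ is bounded. It is then impossible for a partial derivative, by the Mean Value Theorem. ////

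The weights themselves may be unbounded as $\varepsilon\to0$. The next lemma therefore takes the limit of the sets of data on which the weights are constant. Limits of tangent planes are used in a similar way in Reference 8.

**Lemma 5.2.** Suppose that the nearly realizable $\Omega$ have positive measure. Then there are

- an integer $n\le mD+p$ and linearly independent linear forms $v_1,\dots,v_k$ on $\mathbf R^n$,
- integers $t_1,\dots,t_k\in\{1,\dots,D\}$, and
- for each small $\varepsilon>0$, an injective linear map $\sigma\mapsto(A_\varepsilon(\sigma),a_\varepsilon(\sigma))$ from $\mathbf R^n$ to $\mathbf R^{m\times D}\times\mathbf R^p$,

with the following properties. For $Q\in\mathbf R^{D\times t}$, let $E_\varepsilon(Q)$ be the span of the $mt+p$ entries of $A_\varepsilon(\sigma)Q$ and $a_\varepsilon(\sigma)$, regarded as linear forms in $\sigma$.

(i) $\sum_it_i\le n$.

(ii) If $t\ge t_i$, then $\operatorname{dist}(v_i,E_\varepsilon(Q))\to0$ as $\varepsilon\to0$, for every $Q$ in some nonempty open subset of $\mathbf R^{D\times t}$.

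If the flatly realizable $\Omega$ have positive measure, the linear maps can be taken independent of $\varepsilon$.

**Proof.** *Step 1: choice of weights.* Write $\omega\in\mathbf R^{kD}$ for the data. The nearly realizable data form a definable set, which therefore contains an open box $O$. Choose definable weights $\theta(\omega,\varepsilon)=(W,\varphi)$ such that
$$|e_i|\le\varepsilon,\qquad\|F'(x_i)\|\le\varepsilon,\qquad\text{where } e_i(\omega,\varepsilon)=F(x_i)-y_i .$$
In the flat case, take $O$ inside the flatly realizable data and choose $\theta$ independent of $\varepsilon$.

Shrink so that $\theta$ is $C^1$ and $\partial\theta/\partial\omega$ has constant rank $n$. Clearly $n\le mD+p$. Every linear subspace is the graph, over a suitable set of coordinates, of a matrix with entries in $[-1,1]$. (Choose a largest maximal minor of a basis matrix and apply Cramer's rule.) After shrinking, one set of coordinates serves for all the kernels of $\partial\theta/\partial\omega$. Thus $\omega=(\omega',\omega'')\in\mathbf R^n\times\mathbf R^{kD-n}$ and
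$$\ker\frac{\partial\theta}{\partial\omega}=\{(K(\omega,\varepsilon)\tau,\ \tau):\tau\in\mathbf R^{kD-n}\},$$
with $K$ bounded and definable.

By Lemma 5.1 we may assume that $K(\cdot,\varepsilon)$ converges in $C^1$ to a map $K(\cdot,0)$, and that $e_i(\cdot,\varepsilon)\to0$ in $C^1$. From now on, $\omega'$ and $\omega''$ are measured from the center of $O$.

*Step 2: new coordinates.* For small $(\sigma,\tau)$ and $0\le\varepsilon<\varepsilon_0$, solve
$$\dot\gamma(s)=K\big((\gamma(s),s\tau),\varepsilon\big)\tau,\qquad\gamma(0)=\sigma,$$
and put $\Psi_\varepsilon(\sigma,\tau)=(\gamma(1),\tau)$. Since $K$ is bounded, these maps are defined on a common compact box about $0$. By the differentiable dependence of solutions on initial values and parameters, $\Psi_\varepsilon\to\Psi_0$ in $C^1$ there. We have $\Psi_0(\sigma,0)=(\sigma,0)$, so $\Psi_0'(0,0)$ is block triangular and invertible.

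For $\varepsilon>0$, the curve $(\gamma(s),s\tau)$ is tangent to the kernels. Hence the weights
$$\theta(\Psi_\varepsilon(\sigma,\tau),\varepsilon)=\theta((\sigma,0),\varepsilon)=:(W_\varepsilon(\sigma),\varphi_\varepsilon(\sigma))$$
do not depend on $\tau$. Let $(A_\varepsilon,a_\varepsilon)$ be their derivative at $\sigma=0$. It is injective, because the kernel of $\partial\theta/\partial\omega$ meets $\mathbf R^n\times\{0\}$ only in $0$.

*Step 3: differentiation.* Let $x_i^\varepsilon(\sigma,\tau)$ and $y_i^\varepsilon(\sigma,\tau)$ be the inputs and outputs of the data $\Psi_\varepsilon(\sigma,\tau)$. Then
$$G\big(W_\varepsilon(\sigma)\hat x_i^\varepsilon,\ \varphi_\varepsilon(\sigma)\big)=y_i^\varepsilon+e_i(\Psi_\varepsilon,\varepsilon).\tag{5.2}$$
When this equation is differentiated, the motion of the input contributes $F'(x_i^\varepsilon)$ times a bounded matrix, which is $O(\varepsilon)$. The last term contributes $o(1)$.

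Differentiating in $\tau$ and letting $\varepsilon\to0$ therefore gives $\partial y_i^0/\partial\tau=0$. So $y_i^0$ depends only on $\sigma$. Let $v_i$ be its derivative at $\sigma=0$. The $v_i$ are independent, because $\Psi_0'(0,0)$ is invertible. Differentiating Equation 5.2 in $\sigma$ at $\sigma=0$ gives
$$\operatorname{dist}\big(v_i,\ E_\varepsilon(\hat x_i^\varepsilon(0,\tau))\big)\to0\quad\text{uniformly in }\tau,\tag{5.3}$$
where $\hat x_i^\varepsilon$ is regarded as a $D\times1$ matrix.

*Step 4: conclusion.* Define
$$t_i=D-\operatorname{rank}\frac{\partial x_i^0}{\partial\tau}(0,0).$$
At the origin, $\partial\Psi_0/\partial\tau$ is injective and its output components vanish. Hence $kD-n\le\sum_i(D-t_i)$, which is (i).

For (ii), choose a subspace $U$ of the $\tau$-space, of dimension $D-t_i$, on which $(\partial\hat x_i^0/\partial\tau)(0,0)$ is injective. Its image lies in $\mathbf R^d\times\{0\}$ and so does not contain $\hat x_i^0(0,0)$. Choose $Q_0\in\mathbf R^{D\times t_i}$ whose first column is $\hat x_i^0(0,0)$ and whose columns span a complement of this image. The map
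$$(\tau,c)\mapsto\hat x_i^0(0,\tau)-Q_0c\in\mathbf R^D\qquad(\tau\in U,\ c\in\mathbf R^{t_i})$$
has a nondegenerate zero at $\tau=0$, $c=(1,0,\dots,0)$. Such a zero persists under perturbations that are small in $C^1$.

Thus, for $Q$ near $Q_0$ and all small $\varepsilon$, the column space of $Q$ contains some $\hat x_i^\varepsilon(0,\tau)$. Then $E_\varepsilon(Q)\supset E_\varepsilon(\hat x_i^\varepsilon(0,\tau))$, and Equation 5.3 gives (ii) for $t=t_i$. For larger $t$, append arbitrary columns to $Q$. ////

The open sets in (ii) depend on $i$ and may be disjoint. The next lemma overcomes this by using the linearity of the first layer in the input.

**Lemma 5.3.** For each $t\in\{1,\dots,D\}$,
$$\#\{i:t_i\le t\}\le mt+p.\tag{5.4}$$
If $E_\varepsilon=E$ is independent of $\varepsilon$, then for all $Q\in\mathbf R^{D\times t}$ outside a proper algebraic subset, $E(Q)$ contains every $v_i$ with $t_i\le t$.

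**Proof.** Take a sequence $\varepsilon\to0$ along which $\rho=\max_Q\dim E_\varepsilon(Q)$ is constant. Note that $\rho\le mt+p$. For each $\varepsilon$, choose $\rho$ of the spanning forms whose exterior product $\pi_\varepsilon(Q)$ is not identically zero. This product is a polynomial in $Q$ of degree at most $\rho$. Normalize it in the finite-dimensional space of such polynomials, and pass to a subsequence with $\pi_\varepsilon\to\pi\not\equiv0$.

Suppose that $\pi(Q)\ne0$. For small $\varepsilon$ in the sequence, the chosen forms are then a basis of $E_\varepsilon(Q)$, and
$$\operatorname{dist}(v_i,E_\varepsilon(Q))=\frac{\|v_i\wedge\pi_\varepsilon(Q)\|}{\|\pi_\varepsilon(Q)\|}\longrightarrow\frac{\|v_i\wedge\pi(Q)\|}{\|\pi(Q)\|}.$$
If $t_i\le t$, Lemma 5.2(ii) shows that the polynomial $v_i\wedge\pi(Q)$ vanishes on a nonempty open set. It therefore vanishes identically.

For any $Q$ with $\pi(Q)\ne0$, the $\rho$-vector $\pi(Q)$ is decomposable, being a limit of decomposable ones. The $\rho$-dimensional space that it represents contains all the independent forms $v_i$ with $t_i\le t$. This gives Inequality 5.4. If $E_\varepsilon=E$, that space is $E(Q)$. ////

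**Proof of Proposition 5.1.** We first prove both parts with $D$ in place of $D_*$. We may assume that $k>p$.

(a) Order the points so that $t_1\le\dots\le t_k$. Inequality 5.4 gives $t_{p+j}\ge j/m$. By Lemma 5.2(i),
$$p+\sum_{j=1}^{k-p}\frac jm\le\sum_it_i\le mD+p .$$
Hence $(k-p)^2\le2m^2D$.

(b) Now $E$ is independent of $\varepsilon$. Let $V_0$ be the span of the $p$ entries of $a(\sigma)$, and put
$$V_t=V_0+\operatorname{span}\{v_i:t_i\le t\},\qquad r_t=\dim V_t-\dim V_{t-1},\qquad r=\sum_{t=1}^Dr_t .$$
Then $r\ge k-p$, and $r_t$ is at most the number of $i$ with $t_i=t$.

For a space of forms $V\supset V_0$, let $h_V(t)$ be the maximum of $\dim((E(Q)+V)/V)$ over $Q\in\mathbf R^{D\times t}$. For generic $Q$, every set of columns attains the corresponding maximum. The increase in dimension caused by one column cannot grow when more columns are already present. So $h_V$ is concave, with $h_V(0)=0$ and $h_V(1)\le m$. In particular, $h_V(t)/t$ is nonincreasing.

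Put $\alpha_0=m$ and $\alpha_t=h_{V_t}(t)/t$. By Lemma 5.3, $V_t\subset E(Q)$ for generic $Q\in\mathbf R^{D\times t}$. Therefore
$$t\alpha_t=h_{V_{t-1}}(t)-r_t\le t\alpha_{t-1}-r_t .$$
Dividing by $t$ and summing gives
$$m\ge\alpha_D+\sum_t\frac{r_t}t.\tag{5.5}$$

If $Q\in\mathbf R^{D\times D}$ is invertible, then $E(Q)$ contains all linear forms on $\mathbf R^n$, by the injectivity in Lemma 5.2. Hence
$$D\alpha_D=n-\dim V_D\ge\sum_it_i-p-r\ge\sum_t(t-1)r_t-\big(r-(k-p)\big).\tag{5.6}$$
Let $\gamma=(2\sqrt D-1)/D$. Then $\gamma\ge1/D$, and $1/t+(t-1)/D\ge\gamma$ for all $t\ge1$. Inequalities 5.5 and 5.6 give
$$m\ge\gamma r-\frac{r-(k-p)}D\ge\gamma(k-p),$$
as required.

It remains to replace $D$ by $k$ when $k\le d$. The case $k=1$ is trivial. By Fubini's theorem, there are fixed inputs $x_1,\dots,x_k$ for which a set of outputs of positive measure has the property in question. Any $k$ affinely independent points of $\mathbf R^{k-1}$ are sent to these inputs by an affine map. Composition with that map preserves the form of Equation 5.1, and it preserves near and flat realizability. The hypothesis thus holds in input dimension $k-1$, where $D=k$. ////

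**Proof of Theorem 2.1.** Suppose that the nearly realizable $\Omega$ have positive measure. Proposition 5.1(a) gives $k\le p+2m\sqrt d$. It also gives
$$k\le p+m\sqrt{2k}\le p+m^2+k/2,$$
so that $k\le2p+2m^2$. Hence $k\le2\Gamma(\bar m)$, which proves (a). Almost all inputs are in general position, so (b) follows from (a) and Corollary 4.1. ////

**Proof of Theorem 2.2.** The upper bounds on the width follow from Proposition 4.1, with $r=d$ in parts (b) and (c). For the lower bounds, apply Proposition 5.1 with $p=m+1$.

In (a), $D_*=k$, and Proposition 5.1(b) gives
$$m\ge(k-m-1)\frac{2\sqrt k-1}k\ge2\sqrt k-1-\frac{2(m+1)}{\sqrt k}.$$
Either $m+1>2\sqrt k$, or the right side is at least $2\sqrt k-5$.

In (b), Proposition 5.1(a) gives $k-1\le m(1+\sqrt{2d+2})$.

In (c), Proposition 5.1(b) gives $k-1\le m\big(1+D/(2\sqrt D-1)\big)=(\tfrac12+o(1))\,m\sqrt d$. ////

## 6. COMPARISONS AND APPLICATIONS

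Martin returned to the problem in Reference 9, which gives a direct assignment of weights for low-sensitivity interpolation with one hidden layer. The possibility of such interpolation, and the staircase in Proposition 4.2, are not claimed here as new. Interpolation of values and derivatives by ridge functions is studied in Reference 10. To our knowledge, the earlier bounds on $N(k,d)$ were of order $k$ from above and $k/d$ from below. For $k>d$, Theorem 2.2(b) improves each by a factor of order $\sqrt d$.

With no condition on the Jacobian matrix, Madden and Thrampoulidis (Reference 2) showed that one hidden layer of even width $m$ interpolates any outputs at $md/2$ generic inputs. Their result covers activations that are analytic and nonpolynomial near some point. For $m\ge\sqrt d$, insensitivity therefore divides the capacity of a tanh net with one hidden layer by a factor of order $\sqrt d$.

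Several tools used above are borrowed. The passage from local invertibility to all outputs by scaling appears in References 2 and 11; Section 3 applies it to critical values. Sontag (Reference 12) used o-minimality to bound capacity by the number of parameters. The further ingredient in Section 5 is Inequality 5.4, which gives a bound far below that number.

The law of robustness conjectured by Bubeck, Li, and Nagaraj (Reference 13) concerns the *global* Lipschitz constant. It predicts that a bounded constant requires about one neuron per random data point. Up to logarithmic factors, it has been proved for polynomially bounded weights (Reference 14) and for piecewise linear activations with arbitrary weights (Reference 15). Theorem 2.2 shows that sensitivity at the data points obeys a different law. It is essential here that the outputs are arbitrary real numbers. For binary outputs, steep sigmoids in Baum's construction (Reference 5) are already insensitive with order $k/d$ neurons.

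Sensitivity at the data points is the quantity penalized in gradient-regularized training, which goes back to double backpropagation (Reference 16). For $\lambda>0$, consider
$$\mathcal E=\sum_{i=1}^k\big[(F(x_i)-y_i)^2+\lambda\|F'(x_i)\|^2\big].$$
The infimum of $\mathcal E$ over all weights is zero exactly when $\Omega$ is nearly realizable. Theorem 2.1 therefore locates the interpolation threshold of this objective.

**Corollary 6.1.** Under the hypotheses of Theorem 2.1(b), $\inf\mathcal E=0$ for every $\Omega$ with inputs in general position if $k\le\Gamma(\bar m)/4000$. If $k>2\Gamma(\bar m)$, then $\inf\mathcal E>0$ for almost every $\Omega$.

The gain of $\sqrt d$ over the staircase requires a curved activation function. It does not occur for rectifiers.

**Proposition 6.1.** Let $S$ be continuous and piecewise linear with finitely many pieces, and require in Definition 2.1 that $F$ be differentiable at the inputs. If $k>p+m$, then almost no $\Omega$ is nearly realizable.

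**Proof.** A continuous piecewise affine function that is differentiable at $x_i$ is affine near $x_i$. There $F$ agrees with the affine function obtained by fixing a suitable piece of $S$ at each neuron. The value of that affine function at $x=0$ is a polynomial in $(\beta_1,\varphi)\in\mathbf R^{m+p}$, and it equals $F(x_i)-F'(x_i)x_i$.

If $\Omega$ is nearly realizable, then $(y_1,\dots,y_k)$ therefore lies in the closure of a finite union of polynomial images of $\mathbf R^{m+p}$. This is a semialgebraic set of dimension at most $m+p<k$. ////

## 7. SUMMARY

The number of points in general position that a single-output net can interpolate with arbitrarily small sensitivity was determined up to absolute constants. Under Conditions (A) and (B), with hidden widths of at least four, it has order $p+m\min(m,\sqrt d)$. The lower bound comes from small groups of neurons with quadratically many adjustable critical values. The upper bound uses only definability, smoothness, and the fact that the first layer is affine in the input.

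For one hidden layer and an exactly zero Jacobian matrix, the least width was found up to an additive constant when $k\le d+1$. For saturating sigmoids it was also found asymptotically, as $d$ and $k/d$ tend to infinity.

Four questions remain open:

- the exact leading constant in Theorem 2.2(b), where the bounds give $1/\sqrt2$ and $2$;
- the order of $N_0(k,d)$ for nonsaturating sigmoids when $k$ is much larger than $d$;
- the dependence of the capacity on the number of outputs;
- the size of the positive infimum in Corollary 6.1, for which the present proof gives no estimate.

## 8. REFERENCES

1. J. M. Martin. *On the Interpolation Properties of Feedforward Layered Neural Networks*. China Lake, Calif., Naval Weapons Center, October 1990. (NWC TP 7094.)

2. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks with Smooth Activations," arXiv:2308.02001.

3. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, Cambridge University Press, 1998.

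4. P. Speissegger. "The Pfaffian Closure of an O-minimal Structure," *J. Reine Angew. Math.*, Vol. 508, 1999.

5. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity*, Vol. 4, 1988.

6. G.-B. Huang. "Learning Capability and Storage Capacity of Two-Hidden-Layer Feedforward Networks," *IEEE Trans. Neural Networks*, Vol. 14, 2003.

7. C. Yun, S. Sra, and A. Jadbabaie. "Small ReLU Networks Are Powerful Memorizers: A Tight Analysis of Memorization Capacity," arXiv:1810.07770.

8. J.-M. Lion and P. Speissegger. "A Geometric Proof of the Definability of Hausdorff Limits," *Selecta Math.*, Vol. 10, 2004.

9. J. M. Martin. *Low Sensitivity Interpolation Using Feed-Forward Neural Networks With One Hidden Layer*. China Lake, Calif., Naval Weapons Center, December 1991. (AD-A257 306.)

10. J. Levesley and X. Sun. "Scattered Hermite Interpolation by Ridge Functions," *Numer. Funct. Anal. Optim.*, Vol. 16, 1995.

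11. E. D. Sontag. "Feedforward Nets for Interpolation and Classification," *J. Comput. System Sci.*, Vol. 45, 1992.

12. E. D. Sontag. "Shattering All Sets of k Points in 'General Position' Requires (k−1)/2 Parameters," *Neural Computation*, Vol. 9, 1997.

13. S. Bubeck, Y. Li, and D. Nagaraj. "A Law of Robustness for Two-Layers Neural Networks," arXiv:2009.14444.

14. S. Bubeck and M. Sellke. "A Universal Law of Robustness via Isoperimetry," arXiv:2105.12806.

15. Y. Shmalo. "A Law of Robustness for Two-Layer Neural Networks with Arbitrary Weights," arXiv:2607.07778.

16. H. Drucker and Y. Le Cun. "Improving Generalization Performance Using Double Backpropagation," *IEEE Trans. Neural Networks*, Vol. 3, 1992.
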